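\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{Dimension-free bounds on the number of evaluations of the Lipschitz operator in Minty and pseudo-monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

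\begin{abstract}
We study the inclusion $0\in Az+Bz+Cz$, where $A$ is $\nu$-H\"older continuous, $B$ is Lipschitz continuous, and $C$ is maximally monotone with closed domain. Neither $A$ nor $B$ is assumed monotone. The forward-backward-forward algorithm of Chorobura, Necoara and Pesquet reaches residual $\epsilon$ with $O(\epsilon^{-2/\nu})$ evaluations of both $A$ and $B$. We determine how far the count for $B$ can be reduced by methods whose evaluation counts are bounded independently of the dimension. Fix $\nu<1$, the continuity constants, and a bound on the distance to a solution. If the sum satisfies the Minty condition, deterministic methods can gain only a constant factor, however large their budget for $A$. Randomized methods do better: their optimal count is $\Theta(\epsilon^{-1-1/\nu})$. If the sum is pseudo-monotone, the optimal count is $\epsilon^{-2}$ up to logarithmic factors, with or without randomization. The two hypotheses, which play the same role in the usual convergence proof, therefore lead to different complexities.
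\end{abstract}

\section{Introduction}
Let $\HH$ be a Euclidean space. We consider the problem
\begin{equation}\label{prob}
\text{find } \bar z\in\HH \text{ such that } 0\in T\bar z,\qquad T=A+B+C,
\end{equation}
where $A$ is $\nu$-H\"older continuous with constant $L_A$, $B$ is $L_B$-Lipschitz, and $C$ is maximally monotone. Only the sum $T$ is required to have a generalized monotonicity property (Assumption~\ref{ass} below). We seek an \emph{$\epsilon$-solution}, that is, a point $x$ with $\dist(0,Tx)\le\epsilon$, starting within distance $R$ of a solution.

Chorobura, Necoara and Pesquet \cite{CNP} solve \eqref{prob} by an adaptive version, called AFBF, of Tseng's algorithm \cite{Tseng}. For pseudo-monotone $T$ they obtain an $\epsilon$-solution in $O(\epsilon^{-2/\nu})$ iterations \cite[Theorem~4]{CNP}. Pseudo-monotonicity enters through a single inequality, which, as they observe, already follows from the Minty condition. Their conclusion asks about sharper rates and points to the bound $O(\epsilon^{-1-1/\nu})$ known for minimization \cite{Yashtini}.

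Every iteration of AFBF evaluates both $A$ and $B$, so the regular operator is evaluated at a frequency dictated by the irregular one. If $A$ were absent, $O(\epsilon^{-2})$ evaluations of $B$ would suffice. We ask how many are needed in its presence.

\medskip
\noindent\textit{Previous work.} The rate $O(\epsilon^{-2/\nu})$ for H\"older variational inequalities with a Minty solution is due to Dang and Lan \cite{DangLan}. Zhang \cite{Zhang} analyzes Tseng's method and accelerated variants for monotone inclusions with several H\"older terms, all evaluated together. Methods that skip evaluations of one term are known as sliding methods \cite{Lan}. They are available for monotone variational inequalities \cite{Kovalev,LanOuyang} and for H\"older-smooth convex-concave problems with bilinear coupling \cite{Nguyen}.

The closest result is that of Emelyanov, Tikhomirov, Beznosikov and Gasnikov \cite{Emelyanov}. They take $C=0$ and $\nu=1$, impose the Minty condition on $A+B$, and assume in addition that $A$ is \emph{monotone}. Then $O(L_B^2R^2/\epsilon^2)$ evaluations of $B$ suffice. Monotonicity of $A$ is what makes their subproblems tractable. We know of no sliding method, and no lower bound on the separate count for $B$ that reflects the irregularity of $A$, without that assumption.

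A gap between deterministic and randomized methods is known for convex finite sums \cite{WS}, where it grows with the number of summands. Here it occurs with two summands. All our bounds concern dimension-free methods. Some such restriction is needed, since Lipschitz variational inequalities with a Minty solution can be solved in time polynomial in the dimension and in $\log(1/\epsilon)$ \cite{AFSZ}.

\medskip
\noindent\textit{Contributions.} The results are expressed through
\begin{equation}\label{kappa}
\kappa_A=R\Big(\frac{8L_A}{\epsilon}\Big)^{1/\nu},\qquad \kappa_B=\frac{8L_BR}{\epsilon}.
\end{equation}
They hold when $\kappa_A\ge\kappa_B$ and $\kappa_B$ exceeds a constant depending on $\nu$. This covers all small $\epsilon$ if $\nu<1$, and also if $\nu=1$ and $L_A\ge L_B$. Resolvents of $C$ and projections are not counted.

\smallskip
\noindent (i) \textit{Deterministic methods.} Under the Minty condition, $\Omega(\kappa_A^2)$ evaluations of $B$ are necessary for any dimension-independent budget for $A$ (Theorem~\ref{th:det}). The order $\epsilon^{-2/\nu}$ of AFBF is thus optimal even if only $B$ is charged, and the monotonicity assumption in \cite{Emelyanov} cannot be dropped from a dimension-free method.

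\smallskip
\noindent (ii) \textit{Randomized methods.} Under the Minty condition, $\Omega(\kappa_A\kappa_B)$ evaluations of $B$ are necessary (Theorem~\ref{th:ran}). A randomized forward-backward-forward algorithm attains this order while keeping $O(\kappa_A^2)$ evaluations of $A$ (Theorem~\ref{th:rfbf}).

\smallskip
\noindent (iii) \textit{Pseudo-monotone sums.} Neither obstruction survives when $T$ is pseudo-monotone. A deterministic recursive algorithm needs only $O(\kappa_B^2\ln^2(e\kappa_A/\kappa_B))$ evaluations of $B$ (Theorem~\ref{th:rec}). For fixed $\nu<1$, another choice of its depth gives $\epsilon^{-2-o(1)}$ evaluations of $B$ together with $\epsilon^{-2/\nu-o(1)}$ evaluations of $A$. A one-operator example shows that neither exponent can be lowered (Theorem~\ref{th:pm}).

\smallskip
For fixed $\nu<1$, $L_A$, $L_B$, $R$, and $\epsilon\to0$, the optimal dimension-free number of evaluations of $B$ is therefore as follows.
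\begin{center}
\begin{tabular}{|l|c|c|}\hline
Hypothesis on $A+B+C$ & Deterministic & Randomized\\ \hline
Minty condition & $\Theta(\epsilon^{-2/\nu})$ & $\Theta(\epsilon^{-1-1/\nu})$\\
Pseudo-monotonicity & $\epsilon^{-2}$ up to logarithms & $\epsilon^{-2}$ up to logarithms\\ \hline
\end{tabular}
\end{center}

\section{Background}
We write $\BB(c,\rho)$ for a closed ball and $t_+=\max\{t,0\}$. For a closed convex set $D$, $\proj_D$ is the projection and $\mathcal N_D$ the normal cone. The resolvent $J_{\gamma C}=(\Id+\gamma C)^{-1}$ of a maximally monotone operator is single-valued and everywhere defined \cite{BC}.

\begin{definition}
An operator $T\colon\HH\to2^{\HH}$ is \emph{pseudo-monotone} if, for all $(x,u),(x',u')\in\gra T$, the inequality $\ip{u}{x'-x}\ge0$ implies $\ip{u'}{x'-x}\ge0$. A \emph{Minty point} of $T$ is a zero $\bar z$ such that
\begin{equation}\label{minty}
(\forall (x,u)\in\gra T)\quad \ip{u}{x-\bar z}\ge0 .
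\end{equation}
\end{definition}

Every zero of a pseudo-monotone operator is a Minty point. Pseudo-monotonicity also gives a local version of \eqref{minty}. This is classical (see \cite{DH,John}), and we recall the short argument.

\begin{lemma}\label{lem:kkm}
Let $T$ be pseudo-monotone with convex domain, and let $(p_k,u_k)$ be finitely many points of $\gra T$. Then some $z$ in the convex hull of the $p_k$ satisfies $\ip{u_k}{p_k-z}\ge0$ for every $k$.
\end{lemma}
\begin{proof}
For $\lambda$ in the simplex put $z_\lambda=\sum_k\lambda_kp_k$. The sets $S_k=\{\lambda: \ip{u_k}{p_k-z_\lambda}\ge0\}$ are closed. Given $\lambda$, pick $w\in Tz_\lambda$. Since $\sum_k\lambda_k\ip{w}{p_k-z_\lambda}=0$, some $k$ with $\lambda_k>0$ has $\ip{w}{p_k-z_\lambda}\ge0$, and then $\lambda\in S_k$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets $S_k$ have a common point.
\end{proof}

Our randomized lower bounds use the random rotation technique of \cite{CDHS,WS}, in the following form. Let $E=E_1\oplus\dots\oplus E_K$ be an orthogonal decomposition of a Euclidean space. Let $P_k$ be the projection onto $E_1\oplus\dots\oplus E_k$, with $P_0=0$. For $E=\RR^K$, the blocks are the coordinate axes.

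\begin{definition}
Let $\delta,\rho>0$. A continuous map $\Phi$ from the ball $\BB(0,\rho)$ of $E$ to $E$ is a \emph{$\delta$-chain of length $K$} if, for $0\le k<K$,
\[
\|x-P_kx\|\le\delta\quad\Longrightarrow\quad \Phi(x)=P_{k+1}\Phi(P_{k+1}x).
\]
\end{definition}

\begin{lemma}\label{lem:hide}
Let $\Phi$ be such a chain, let $q\ge1$, and let $U\colon E\to\RR^n$ be a uniformly distributed linear isometry. Consider a procedure, with a random seed independent of $U$, that successively produces $x_1,\dots,x_q\in\BB(0,\rho)\subset\RR^n$. At no more than $K-1$ of these points, chosen adaptively, it requests $U\Phi(U^*x_t)$. It has no other information on $U$. If $n$ exceeds a threshold depending only on $(q,K,\rho,\delta,\dim E)$, then with probability at least $3/4$,
\[
(\forall t\le q)\quad\|(\Id-P_{K-1})U^*x_t\|\le\delta .
\]
\end{lemma}
The proof is in the Appendix.

\section{Assumptions and examples}
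Fix $\nu\in\,]0,1]$ and positive numbers $L_A,L_B,R,\epsilon$.

\begin{assumption}\label{ass}
The instance $(A,B,C,x_0)$ satisfies the following.
\begin{enumerate}[i)]
\item $C$ is maximally monotone, its domain $D$ is closed and convex, and $x_0\in D$.
\item $A\colon D\to\HH$ satisfies $\|Ax-Ax'\|\le L_A\|x-x'\|^\nu$ on $D$.
\item $B\colon D\to\HH$ is $L_B$-Lipschitz.
\item $T=A+B+C$ has a Minty point $\bar z$ with $\|x_0-\bar z\|\le R$.
\end{enumerate}
\end{assumption}
We denote this class by $\mathcal M$, and the subclass in which $T$ is pseudo-monotone by $\mathcal P$.

\begin{remark}
Item ii) is the generalized Lipschitz condition of \cite[Assumption~1]{CNP} with $\mu=2\nu$, $a\equiv L_A^2$ and $b=c=0$. Conversely, if $D$ is bounded, that condition implies ii) for some $L_A$. The resolvent bound assumed in \cite{CNP} is not needed by our algorithms. It holds in all our hard instances, where $C$ is a normal cone.
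\end{remark}

A \emph{method} knows $\HH$, $C$, $x_0$ and the parameters. It repeatedly selects a point of $D$ and one of the operators $A,B$, receives the corresponding value, and finally outputs a point of $D$. Its decisions are arbitrary measurable functions of the past answers and, if it is randomized, of a random seed. It has \emph{budget $(Q,N)$} if it never evaluates $A$ more than $Q$ times or $B$ more than $N$ times. It \emph{solves} an instance if its output is an $\epsilon$-solution, with probability at least $2/3$ in the randomized case.

\begin{definition}
For a class $\mathcal X$, let $N^{\rm det}(\mathcal X)$ be the least $N$ for which there is a finite $Q$ such that, in every dimension, some deterministic method with budget $(Q,N)$ solves all instances of $\mathcal X$. Define $N^{\rm ran}(\mathcal X)$ in the same way with randomized methods.
\end{definition}
Thus $Q$ may be any function of $(\nu,L_A,L_B,R,\epsilon)$. We use the lengths
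\[
r_A=\frac R{\kappa_A},\quad r_B=\frac R{\kappa_B},\quad \ell_A=\Lambda r_A,\quad \ell_B=\Lambda r_B,\qquad\text{where }\Lambda=2^{14/\nu}.
\]
By \eqref{kappa}, $L_Ar_A^\nu=L_Br_B=\epsilon/8$. All our hard instances have
\begin{equation}\label{ball}
x_0=0,\qquad D=\BB(0,2R),\qquad C=\mathcal N_D .
\end{equation}

\begin{lemma}\label{lem:ball}
Assume \eqref{ball} and let $F=A+B$ be continuous.
\begin{enumerate}[i)]
\item If $A$ is bounded by $256\epsilon$ and is $(512\epsilon/\ell_A)$-Lipschitz, then it is $\nu$-H\"older with constant $L_A/4$.
\item If $\|\bar z\|\le R$ and $\ip{Fx}{x-\bar z}\ge0$ on $D$, then $\bar z$ is a Minty point of $T$, and every $\epsilon$-solution satisfies $\|Fx\|\le4\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) We have $\|Ax-Ax'\|\le512\epsilon\min\{1,\|x-x'\|/\ell_A\}\le512\epsilon\|x-x'\|^\nu/\ell_A^\nu$, and $\ell_A^\nu=2048\epsilon/L_A$.

ii) Taking $x=\bar z-tF\bar z$ with $t\downarrow0$ gives $F\bar z=0$. Inequality \eqref{minty} follows from the definition of $\mathcal N_D$. If $u\in Tx$ and $u\ne Fx$, then $\|x\|=2R$ and $u=Fx+\lambda x$ with $\lambda>0$. Hence $3R\|u\|\ge\ip{u}{x-\bar z}\ge\lambda\ip{x}{x-\bar z}\ge R\|\lambda x\|$, so $\|Fx\|\le4\|u\|$.
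\end{proof}

We now present the three maps from which the hard instances are built.

\begin{example}[A nonnegative unit field with bounded radial part]\label{ex:g}
Lipschitz self-maps of a ball without approximate fixed points exist in infinite dimensions \cite{BS,LS}. The map below is modelled on the $L^2$ construction of Komorowski and Wo\'sko \cite{KW}, with an exponential truncation in place of a sharp one. Let $\LL=L^2(]0,+\infty[)$ and, for $x\in\LL$, set
\[
a=1+|x|,\qquad I(t)=\int_0^ta^2,\qquad g(x)=a\,e^{-I/2}.
\]
Then, for all $x,x'\in\LL$,
\begin{equation}\label{g}
g(x)\ge0,\qquad\|g(x)\|=1,\qquad\ip{g(x)}{x}\le2,\qquad\|g(x)-g(x')\|\le2\|x-x'\| .
\end{equation}
Indeed, $I$ is locally absolutely continuous and increases from $0$ to $+\infty$. Hence $\|g(x)\|^2=\int I'e^{-I}=1$ and $\ip{g(x)}{x}\le\int I'e^{-I/2}=2$.

For the last property, put $d=|x'|-|x|$ and $a_\lambda=a+\lambda d\ge1$ for $\lambda\in[0,1]$. Define $I_\lambda$ and $g_\lambda$ from $a_\lambda$ as above. Then
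\[
\partial_\lambda g_\lambda(t)=\Big(d(t)-a_\lambda(t)\int_0^ta_\lambda d\Big)e^{-I_\lambda(t)/2},\qquad \Big|\int_0^ta_\lambda d\Big|\le\sqrt{I_\lambda(t)}\,\|d\| .
\]
Therefore $\|\partial_\lambda g_\lambda\|\le\|d\|+\|d\|(\int I_\lambda'I_\lambda e^{-I_\lambda})^{1/2}=2\|d\|\le2\|x-x'\|$. Integration in $\lambda$ completes the proof of \eqref{g}.
\end{example}

\begin{example}[A chain whose approximate fixed points lie at its end]\label{ex:Gamma}
For every $K\ge1$, with $\delta=1/(16\sqrt K)$, there are a Euclidean space $E$ and an $8$-Lipschitz $\delta$-chain $\Gamma\colon\BB(0,4)\to\BB(0,4)$ of length $K$ such that
\begin{equation}\label{Gamma}
\|x-P_{K-1}x\|\le\delta\quad\Longrightarrow\quad\|x-\Gamma(x)\|\ge1 .
\end{equation}
By compactness, we can choose finite-dimensional subspaces $\{0\}=V_0\subsetneq\dots\subsetneq V_K$ of $\LL$ such that $\dist(g(x),V_{k+1})\le\delta$ for all $x\in V_k\cap\BB(0,4)$. Let $E=V_K$ and $E_k=V_k\cap V_{k-1}^\perp$. Let $S\colon E\to E$ act on each block by $\Id-\proj_{\BB(0,\delta)}$. This map is nonexpansive, annihilates blocks of norm at most $\delta$, and satisfies $\|Sx-x\|\le\delta\sqrt K=1/16$. Define
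\[
\Gamma=4\,S\circ\proj_E\circ g\circ S .
\]
It is $8$-Lipschitz and bounded by $4$. If $\|x-P_kx\|\le\delta$ with $k<K$, then $Sx=SP_{k+1}x\in V_k\cap\BB(0,4)$. So $g(Sx)$ is within $\delta$ of $V_{k+1}$, and $\Gamma(x)=\Gamma(P_{k+1}x)\in V_{k+1}$. This is the chain property. For such $x$ we also have
\[
\|\Gamma(x)-4g(x)\|\le4\big(\tfrac1{16}+\delta+\tfrac2{16}\big)\le1,\qquad\|4g(x)-x\|\ge\ip{g(x)}{4g(x)-x}\ge2,
\]
which gives \eqref{Gamma}.
\end{example}

\begin{example}[A pseudo-monotone chain]\label{ex:pm}
For $K\ge1$ put $\lambda_K=1+4\log_2(7K)$. There is a map $\Theta\colon\RR^K\to\RR^K$ with the following properties:
\begin{enumerate}[i)]
\item $\Theta$ is $\lambda_K$-Lipschitz, is bounded by $1$, and vanishes at $(3,\dots,3)$;
\item $\Theta$ is pseudo-monotone;
\item on every ball $\BB(0,\rho)$, $\Theta$ is a $1$-chain of length $K$, and $\|\Theta(x)\|=1$ if $|x_K|\le1$.
\end{enumerate}
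Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Set $m=1+\log_2(7K)>3$ and
\[
a_i(t)=\frac tK-2+4\psi(t-i+1),\qquad \Psi(t,x)=\sum_{i=1}^K\big(a_i(t)-x_i\big)_+^m .
\]
Then $a_i'\ge1/K$ and $\sum_ia_i'\le7$. The equation $\Psi(t,x)=1$ has a unique solution $t(x)$, which is $C^1$ in $x$ by the implicit function theorem. With positive parts and powers taken coordinatewise, put
\[
y=\big(a(t(x))-x\big)_+,\qquad w=y^{m-1},\qquad\omega(x)=w/\|w\| .
\]
Let $Z=\{x:t(x)\ge K\}=\{x:\sum_i(3-x_i)_+^m\le1\}$ and define $\Theta(x)=-\min\{1,\dist(x,Z)\}\,\omega(x)$.

\smallskip
\noindent i) We have $\nabla t=w/\ip{w}{a'}$. Differentiating $w$ gives, for the Jacobians,
\[
\|\omega'(x)\|\le\frac{\|w'(x)\|}{\|w\|}\le(m-1)\left(\frac{\ip{y^{m-2}}{a'}}{\ip{y^{m-1}}{a'}}+\frac{\|y\|_\infty^{m-2}}{\|w\|}\right).
\]
Since $\sum_iy_i^m=1$, we have $\ip{y^{m-1}}{a'}\ge1/K$. By H\"older's inequality with weights $a_i'$, the first fraction is at most $(\sum_ia_i'/\ip{y^{m-1}}{a'})^{1/(m-1)}\le(7K)^{1/(m-1)}=2$. The second is at most $1/\|y\|_\infty\le K^{1/m}\le2$. Thus $\omega$ is $4(m-1)$-Lipschitz, and i) follows.

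\smallskip
\noindent ii) Convexity of $\Psi(t,\cdot)$ gives $\Psi(t(x),x')\ge1-m\ip{w}{x'-x}$. Hence
\begin{equation}\label{levels}
\ip{\omega(x)}{x'-x}\le0\ \Rightarrow\ t(x')\le t(x),\qquad t(x')\ge t(x)\ \Rightarrow\ \ip{\omega(x)}{x'-x}\ge0 .
\end{equation}
Suppose $\ip{\Theta(x)}{x'-x}\ge0$. If $x'\in Z$, then $\Theta(x')=0$. Otherwise $t(x')\le t(x)$: this is clear if $x\in Z$, and follows from the first implication if $x\notin Z$. The second implication, with $x$ and $x'$ exchanged, gives $\ip{\Theta(x')}{x'-x}\ge0$.

\smallskip
\noindent iii) Points of $Z$ have last coordinate at least $2$, so $\Theta(x)=-\omega(x)$ if $|x_K|\le1$. Let $\|x-P_kx\|\le1$ with $k<K$. Since $a_{k+1}(k+1)\ge2$, we get $t(x)\le k+1$. For $t\le k+1$ and $i\ge k+2$ we have $a_i(t)\le-1\le\min\{x_i,0\}$. So $x$ and $P_{k+1}x$ have the same $t$ and the same $y$, and $y=P_{k+1}y$. This proves iii).
\end{example}

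\section{Lower bounds}

\subsection{Deterministic methods under the Minty condition}
A rescaled copy of $-g$ has no approximate zero, yet it violates \eqref{minty} at the origin only by $O(\epsilon\ell_A)$. We repair this violation in two ways. Away from the points where $B$ was evaluated, a small value of $B$ in an unseen direction is enough. Near these $N$ points, we move the Minty point instead. Because $g$ is nonnegative, a move of length $O(\ell_A\sqrt N)$ handles all of them and does no harm elsewhere.

\begin{theorem}\label{th:det}
Suppose $\kappa_A\ge\kappa_B\ge\Lambda$. Let $Q\in\mathbb N$ be arbitrary and let $N\le\kappa_A^2/(64\Lambda^2)$. Then every deterministic method with budget $(Q,N)$ fails on some instance of $\mathcal M$ of dimension $n=2(Q+N)+3$.
\end{theorem}

\begin{proof}
We use \eqref{ball} and a resisting oracle in the sense of \cite{NY}. Write $\ell=\ell_A\le R$ and $g_\ell(v)=g(v/\ell)$. The output is treated as one more query to $A$.

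\smallskip
\noindent\textit{The answers.} We maintain a subspace $V\subset\RR^n$, initially $\{0\}$, and a linear isometry $U\colon V\to\LL\times\{0\}\subset\LL\times\RR$. When $x$ is queried, we first extend $U$ so that $x\in V$, and write $Ux=(v,0)$. We extend it again so that $(g_\ell(v),0)\in U(V)$. Each extension raises $\dim V$ by at most one, so both are possible and $\dim V\le n-1$ throughout. A query to $A$ is answered by $-5\epsilon\,U^{-1}(g_\ell(v),0)$. A query to $B$ is answered by $0$.

\smallskip
\noindent\textit{The instance.} Let $\mathcal S\subset\LL$ be the set of the vectors $v$ that arose in queries to $B$. Define
\[
z=4\ell\Big(\sum_{b\in\mathcal S}g_\ell(b)^2\Big)^{1/2},\qquad\varphi(v)=\min\Big\{\frac\ell2,\dist(v,\mathcal S)\Big\},\qquad\chi(s)=\min\Big\{1,\Big(1-\frac{2s}R\Big)_+\Big\},
\]
where the squares and the root are pointwise. By \eqref{g}, $\|z\|\le4\ell\sqrt N\le R/2$. So $\tilde z=(z,3R/4)$ has norm at most $R$. On $\LL\times\RR$ set
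\[
\tilde A(v,s)=\big(-5\epsilon\chi(s)g_\ell(v),\,0\big),\qquad\tilde B(v,s)=\Big(0,\,-\frac{80\epsilon}R\chi(s)\varphi(v)\Big).
\]
Extend $U$ to a linear isometry $\RR^n\to\LL\times\RR$ whose range contains $\tilde z$, and let
\[
A=U^*\tilde AU,\qquad B=U^*\tilde BU,\qquad\bar z=U^*\tilde z .
\]
These operators reproduce all the answers, since $\chi(0)=1$ and $\varphi=0$ on $\mathcal S$. The operator $A$ is bounded by $5\epsilon$ and is $(20\epsilon/\ell)$-Lipschitz, so Lemma~\ref{lem:ball}.i) applies. The operator $B$ is Lipschitz with constant $160\epsilon/R=1280L_B/\kappa_B\le L_B$.

\smallskip
\noindent\textit{The Minty condition.} Let $x\in D$, $Ux=(v,s)$ and $F=A+B$. Then
\[
\ip{Fx}{x-\bar z}=\chi(s)\Big[5\epsilon\ip{g_\ell(v)}{z-v}+\frac{80\epsilon}R\varphi(v)\Big(\frac{3R}4-s\Big)\Big].
\]
This vanishes if $s\ge R/2$. Otherwise, by \eqref{g}, the bracket is at least
\begin{equation}\label{bracket}
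5\epsilon\big(\ip{g_\ell(v)}{z}+4\varphi(v)-2\ell\big).
\end{equation}
Both $\ip{g_\ell(v)}{z}$ and $\varphi(v)$ are nonnegative. If $\dist(v,\mathcal S)\ge\ell/2$, then $4\varphi(v)=2\ell$. If not, some $b\in\mathcal S$ satisfies $\|g_\ell(v)-g_\ell(b)\|\le1$. These are unit vectors, so $\ip{g_\ell(v)}{g_\ell(b)}\ge1/2$. As $z\ge4\ell g_\ell(b)$ and $g_\ell(v)\ge0$ pointwise, we get $\ip{g_\ell(v)}{z}\ge2\ell$. In both cases \eqref{bracket} is nonnegative, and the instance belongs to $\mathcal M$.

\smallskip
Finally, at each queried point $x$, the scalar product of $Fx$ with the unit vector $U^*(g_\ell(v),0)$ equals $-5\epsilon$. By Lemma~\ref{lem:ball}.ii), the output is not an $\epsilon$-solution.
\end{proof}

\subsection{Randomized methods under the Minty condition}
The preceding instance depends on the points at which $B$ is evaluated, so it does not apply to randomized methods. We now place two problems side by side. The operator $A$ carries a fixed point problem too long for the given budget, in the spirit of \cite{HPV}. The operator $B$ carries a shorter monotone problem, whose slack in \eqref{minty} compensates for $A$.

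\begin{theorem}\label{th:ran}
Suppose $\kappa_A\ge\kappa_B$. Let $Q\in\mathbb N$ be arbitrary and let $N+1\le\kappa_A\kappa_B/\Lambda^2$. There is a dimension in which every randomized method with budget $(Q,N)$ fails with probability at least $1/2$ on some instance of $\mathcal M$ whose operator $B$ is $(1/L_B)$-cocoercive.
\end{theorem}

\begin{proof}
We use \eqref{ball} in $\HH=\RR^n\times\RR^n$. Put $\ell=\ell_A$, $s=\sqrt{\ell_A\ell_B}\ge\ell$, $K=N+1$ and $\delta=s/(4K)$. By hypothesis, $s\sqrt K\le R$.

\smallskip
\noindent\textit{The operator $B$.} The map
\[
\Phi\colon\RR^K\to\RR^K\colon\xi\mapsto\big(s,(\xi_1-\delta)_+,\dots,(\xi_{K-1}-\delta)_+\big)
\]
is a nonexpansive $\delta$-chain of length $K$. Its fixed point is given by $\bar\xi_i=s-(i-1)\delta\in[3s/4,s]$. For a linear isometry $W\colon\RR^K\to\RR^n$ with last column $w$, set
\[
B(y,v)=\frac{L_B}2\big(y-W\Phi(W^*y),\,0\big),\qquad\bar y=W\bar\xi,\qquad\bar z=(\bar y,0).
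\]
Then $B/L_B$ is firmly nonexpansive and $\|\bar z\|\le R$. Let $d=y-\bar y$ and $d'=W\Phi(W^*y)-\bar y$. Since $\Phi$ ignores the last coordinate, $\|d'\|^2\le\|d\|^2-\ip wd^2$. Hence, for $x=(y,v)$,
\begin{equation}\label{slack}
\ip{Bx}{x-\bar z}=\frac{L_B}2\ip{d-d'}{d}\ge\frac{L_B}4\big(\|d\|^2-\|d'\|^2\big)\ge\frac{L_B}4\ip wd^2 .
\end{equation}

\noindent\textit{The operator $A$.} Take the chain $\Gamma$ of Example~\ref{ex:Gamma} with length $Q+1$, and a linear isometry $U\colon E\to\RR^n$. With $\pi=\proj_{\BB(0,4)}$, define
\[
G(v)=\pi(v)-U\Gamma(U^*\pi(v)).
\]
This map is bounded by $8$, is $9$-Lipschitz, and satisfies $\ip{G(v)}{v}\ge\|v\|(\min\{\|v\|,4\}-4)\ge-4$. Set
\[
A(y,v)=\big(0,\,5\epsilon\chi(y)G(v/\ell)\big),\qquad\chi(y)=\min\big\{1,(2-4\ip wy/s)_+\big\}.
\]
Then $A$ is bounded by $40\epsilon$ and is Lipschitz with constant $5\epsilon(9/\ell+32/s)\le205\epsilon/\ell$. So Lemma~\ref{lem:ball}.i) applies.

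\smallskip
\noindent\textit{The Minty condition.} We have $\ip{Ax}{x-\bar z}\ge-20\epsilon\ell\chi(y)$. If $\chi(y)>0$, then $\ip wy<s/2$, and so $|\ip wd|\ge s/4$. In that case the right-hand side of \eqref{slack} is at least
\[
L_Bs^2/64=\Lambda\epsilon\ell/512\ge32\epsilon\ell .
\]
Thus $\ip{Ax+Bx}{x-\bar z}\ge0$ on $D$, and the instance belongs to $\mathcal M$ for all $U,W$.

\smallskip
\noindent\textit{Failure of the method.} Draw $U$ and $W$ independently and uniformly. Consider the modified run in which queries to $A$ are answered as if $\chi\equiv1$. Let $(y_t,v_t)$, $t\le Q+N+1$, be its queries and its output. In this run, $W$ is accessed only through at most $N$ values of $W\Phi(W^*\cdot)$, and $U$ only through at most $Q$ values of $U\Gamma(U^*\cdot)$.

Apply Lemma~\ref{lem:hide} to the points $y_t$, regarding $U$ as part of the seed. Apply it also to the points $\pi(v_t/\ell)$, regarding $W$ as part of the seed. For $n$ large, both conclusions hold with probability at least $1/2$. The first gives $|\ip w{y_t}|\le\delta\le s/4$. So $\chi(y_t)=1$ for all $t$, and the modified run is the true run. The second, together with \eqref{Gamma}, gives
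\[
\|G(v_t/\ell)\|\ge\|U^*G(v_t/\ell)\|\ge1 .
\]
Hence $\|(A+B)(y_t,v_t)\|\ge5\epsilon$ for all $t$, and the method fails by Lemma~\ref{lem:ball}.ii). By averaging, the failure probability is at least $1/2$ for some fixed pair $(U,W)$.
\end{proof}

\begin{remark}\
\begin{enumerate}[i)]
\item Theorem~\ref{th:det} also holds with $B$ cocoercive. Let $\beta=160\epsilon/R$ and replace $(A,B)$ by $(A-\beta\Id,B+\beta\Id)$. The sum and the information are unchanged. The operator $(B+\beta\Id)/(2\beta)$ is firmly nonexpansive, and $2\beta\le L_B$. The H\"older constant of $A$ on $D$ grows by at most $640\epsilon/\ell_A^\nu<L_A/3$.
\item The Minty condition in \cite{CNP} requires \emph{every} zero to be a Minty point. Both theorems hold in that form. Add $\eta(\epsilon-\|Fx\|)_+(x-\bar z)$ to $Ax$, where $F=A+B$ and $\eta>0$ is small enough to keep the H\"older constant below $L_A$. Nothing changes where $\|Fx\|\ge\epsilon$, so the failing runs are the same. If $x$ is a zero of the new sum, the scalar product with $x-\bar z$ shows that the normal vector and the added term both vanish. Then $Fx=0$, and hence $x=\bar z$.
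\end{enumerate}
\end{remark}

\subsection{Lower bounds under pseudo-monotonicity}
The next result uses only one of the two operators at a time. Its purpose is to show that the exponents in Section~\ref{se:rec} are sharp.

\begin{theorem}\label{th:pm}
Let $Q,N\in\mathbb N$ and $K\ge1$. Suppose that either
\[
\text{a) } N<K \text{ and } 3\Lambda\lambda_K\sqrt K\le\kappa_B,\qquad\text{or}\qquad\text{b) } Q<K\text{ and }3\Lambda\lambda_K\sqrt K\le\kappa_A .
\]
In all sufficiently large dimensions, every randomized method with budget $(Q,N)$ fails with probability at least $3/4$ on some instance of $\mathcal P$.
\end{theorem}

\begin{proof}
Use \eqref{ball} and Example~\ref{ex:pm}. With $s=R/(3\sqrt K)$ and a uniformly distributed isometry $U\colon\RR^K\to\RR^n$, let $Fx=5\epsilon U\Theta(U^*x/s)$. This operator is pseudo-monotone and has a zero of norm $R$. The sum $F+\mathcal N_D$ is pseudo-monotone too, because $\ip c{x'-x}\le0\le\ip{c'}{x'-x}$ for $c\in\mathcal N_Dx$ and $c'\in\mathcal N_Dx'$.

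In case a), $F$ is Lipschitz with constant $5\epsilon/\ell_B\le L_B$, and we take $(A,B)=(0,F)$. In case b), it is $(5\epsilon/\ell_A)$-Lipschitz, and Lemma~\ref{lem:ball}.i) allows us to take $(A,B)=(F,0)$. In both cases $F$ is evaluated at most $K-1$ times. By Lemma~\ref{lem:hide} and Example~\ref{ex:pm}.iii), the output $x$ satisfies $\|Fx\|=5\epsilon$ with probability at least $3/4$. Lemma~\ref{lem:ball}.ii) and averaging over $U$ complete the proof.
\end{proof}

\section{Two forward-backward-forward algorithms that skip evaluations}

\subsection{A randomized algorithm under the Minty condition}
The first algorithm keeps $B$ frozen at an anchor that is refreshed at random times. The random anchor and the averaging step (a) are taken from the variance reduction scheme of Alacaoglu and Malitsky \cite{AM}. Here the correction due to $B$ is applied only to the anchor, so that iterations without a refresh do not evaluate $B$.

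\begin{center}\fbox{\parbox{0.92\textwidth}{\small
\textbf{Randomized Forward-Backward-Forward Algorithm}\\
1. Choose $\alpha\in[\kappa_B/\kappa_A,1]$. Set $\gamma=2r_A/\epsilon$ and $y_0=w_0=x_0$.\\
2. For $k\ge0$ do:
\begin{enumerate}[(a)]\setlength{\itemsep}{0pt}
\item $x_k=(1-\alpha)y_k+\alpha w_k$
\item $p_k=J_{\gamma C}\big(x_k-\gamma(Ax_k+Bw_k)\big)$
\item $\sigma_k=\big((1-\alpha)\|y_k-p_k\|^2+\alpha\|w_k-p_k\|^2\big)^{1/2}$. If $\sigma_k\le r_A$, stop and output $p_k$.
\item $q_k=p_k-\gamma(Ap_k-Ax_k)$ and $y_{k+1}=\proj_Dq_k$
\item With probability $\alpha$, set $w_{k+1}=\proj_D\big(q_k-\frac\gamma\alpha(Bp_k-Bw_k)\big)$. Otherwise set $w_{k+1}=w_k$.
\end{enumerate}}}\end{center}

For $\alpha=1$ the algorithm is deterministic and is the iteration of \cite{CNP,Tseng} with a constant stepsize.

\begin{theorem}\label{th:rfbf}
Suppose that Assumption~\ref{ass} holds and $\kappa_A\ge\kappa_B$. The algorithm stops almost surely, and its output is an $\epsilon$-solution. In expectation it evaluates $A$ at most $1+6\kappa_A^2$ times and $B$ at most $1+6\alpha\kappa_A^2$ times. For $\alpha=\kappa_B/\kappa_A$, the latter bound is $1+6\kappa_A\kappa_B$.
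\end{theorem}

\begin{proof}
Fix an iteration and drop its index. Put $a=\gamma(Ap-Ax)$ and $b=\gamma(Bp-Bw)$. By step (b),
\[
u=\gamma^{-1}(x-p+a+b)\in Tp .
\]
We have $\|x-p\|\le\sigma$, $\|w-p\|\le\sigma/\sqrt\alpha$ and $\gamma L_B\le\alpha/4$. Therefore
\begin{equation}\label{ab}
\|a\|\le\frac{r_A}4\Big(\frac\sigma{r_A}\Big)^\nu\le\frac14\max\{\sigma,r_A\},\qquad\|b\|\le\frac{\sqrt\alpha}4\,\sigma .
\end{equation}
If $\sigma\le r_A$, then $\|u\|\le3r_A/(2\gamma)<\epsilon$, so the output is an $\epsilon$-solution.

Now suppose $\sigma>r_A$. Let $\Delta_k=(1-\alpha)\|y_k-\bar z\|^2+\|w_k-\bar z\|^2$, and let $\EE_k$ denote the expectation over step (e). The projection is nonexpansive and $q=p-a$, so
\begin{align*}
\EE_k\Delta_{k+1}&\le(1-\alpha)\|w-\bar z\|^2+(1-\alpha)\|q-\bar z\|^2+\alpha\|q-b/\alpha-\bar z\|^2\\
&=(1-\alpha)\|w-\bar z\|^2+\|p-\bar z\|^2-2\ip{a+b}{p-\bar z}+\|a\|^2+2\ip ab+\|b\|^2/\alpha .
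\end{align*}
By \eqref{ab}, the last three terms add up to at most $(\|a\|+\|b\|/\sqrt\alpha)^2\le\sigma^2/4$. By \eqref{minty} applied to $(p,u)$,
\begin{align*}
\|p-\bar z\|^2-2\ip{a+b}{p-\bar z}&\le\|p-\bar z\|^2+2\ip{x-p}{p-\bar z}\\
&=(1-\alpha)\|y-\bar z\|^2+\alpha\|w-\bar z\|^2-\sigma^2 .
\end{align*}
Hence $\EE_k\Delta_{k+1}\le\Delta_k-\frac34r_A^2$. Since $\Delta_0\le2R^2$, the stopping index $\tau$ satisfies $\EE\tau\le\frac83\kappa_A^2$.

The operator $A$ is evaluated $2\tau+1$ times. The operator $B$ is evaluated once at the start and twice per refresh, and the expected number of refreshes is $\alpha\,\EE\tau$.
\end{proof}

\subsection{A recursive algorithm under pseudo-monotonicity}\label{se:rec}
Freezing $B$ at a point $x$ gives the operator $T_x\colon p\mapsto Ap+Bx+Cp$, which need not be pseudo-monotone. We do not look for its zeros. We look for a hyperplane that separates $x$ from $\bar z$ with a margin close to $r_B$, and then step towards it as in \cite{SS}. One forward-backward step only guarantees a margin of order $r_A$. Lemma~\ref{lem:kkm} lets us enlarge the margin from one scale to the next, with errors that add up instead of multiplying.

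Fix a depth $m\ge1$ and set
\[
M=\Big(\frac{\kappa_A}{\kappa_B}\Big)^{1/m},\quad K=\lceil(16mM)^2\rceil,\quad\rho_j=\frac{M^jr_A}{8mM},\quad\theta_j=\frac14-\frac j{8m}\qquad(0\le j\le m).
\]
Note that $\rho_0\le r_A$ and $\rho_m=r_B/(8mM)$.

\begin{center}\fbox{\parbox{0.92\textwidth}{\small
\textbf{Recursive Forward-Backward-Forward Algorithm}\\
Set $x=x_0$ and repeat: evaluate $Bx$, compute $(p,v)=\mathrm{Cut}_m(x)$ and $u=v+Bp-Bx$, and replace $x$ by $\proj_D\big(x-\frac{\rho_m}{11}\frac u{\|u\|}\big)$.

\medskip
$\mathrm{Cut}_0(y)$:
\begin{enumerate}[(a)]\setlength{\itemsep}{0pt}
\item Starting from $\gamma=2\rho_0/\epsilon$, halve $\gamma$ until $p=J_{\gamma C}(y-\gamma(Ay+Bx))$ satisfies $\|p-y\|\le\rho_0$.
\item Set $v=\gamma^{-1}(y-p)+Ap-Ay$. If $\|v\|\le\epsilon/2$, stop the whole algorithm and output $p$. Otherwise return $(p,v)$.
\end{enumerate}
$\mathrm{Cut}_{j+1}(c)$:
\begin{enumerate}[(a)]\setlength{\itemsep}{0pt}
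\item Set $y_0=c$ and $s=\rho_{j+1}/\sqrt K$.
\item For $k=0,\dots,K-1$, compute $(p_k,v_k)=\mathrm{Cut}_j(y_k)$, $e_k=v_k/\|v_k\|$, and
\[y_{k+1}=\proj_{\BB(c,\rho_{j+1}-\rho_j)}\big(\proj_D(y_k-se_k)\big).\]
\item Return a pair $(p_k,v_k)$ that maximizes $\ip{e_k}{c-p_k}$.
\end{enumerate}}}\end{center}

\begin{lemma}\label{lem:cut}
Let the instance belong to $\mathcal P$ and let $\kappa_A\ge\kappa_B$. Let $x,y\in D$ satisfy $\|y-x\|\le\rho_m-\rho_j$. Then $\mathrm{Cut}_j(y)$ evaluates $A$ at most $2K^j$ times. It either stops with an $\epsilon$-solution or returns $(p,v)\in\gra T_x$ such that
\begin{equation}\label{cut}
\|v\|>\epsilon/2,\qquad\|p-y\|\le\rho_j,\qquad\ip v{y-p}\ge\theta_j\rho_j\|v\| .
\end{equation}
\end{lemma}

\begin{proof}
The count is immediate, since halving $\gamma$ requires no new evaluation. If $(p,v)\in\gra T_x$ and $\|p-x\|\le\rho_m$, then
\begin{equation}\label{noise}
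u=v+Bp-Bx\in Tp\qquad\text{and}\qquad\|u-v\|\le L_B\rho_m=\frac\epsilon{64mM}.
\end{equation}
We argue by induction on $j$.

\smallskip
\noindent i) Let $j=0$. The trial points are $p_\gamma=J_{\gamma C'}y$, where $C'$ is $C$ shifted by the vector $Ay+Bx$. Put $d_\gamma=y-p_\gamma$, so that $d_\gamma/\gamma\in C'p_\gamma$. Monotonicity of $C'$ gives $\|d_\gamma\|\le\gamma\|c'\|$ for any $c'\in C'y$, so the halving terminates. It also gives $\ip{2d_\gamma-d_{2\gamma}}{d_{2\gamma}-d_\gamma}\ge0$. Hence $\|d_{2\gamma}\|^2+2\|d_\gamma\|^2\le3\|d_\gamma\|\|d_{2\gamma}\|$, which implies $\|d_{2\gamma}\|\le2\|d_\gamma\|$.

By construction $v\in T_xp$ and $\|p-x\|\le\rho_m$. If $\|v\|\le\epsilon/2$, then $p$ is an $\epsilon$-solution by \eqref{noise}. Otherwise $\|Ap-Ay\|\le\epsilon/8\le\|v\|/4$, and so
\[
\tfrac34\gamma\|v\|\le\|y-p\|\le\tfrac54\gamma\|v\|,\qquad\ip v{y-p}\ge\tfrac34\gamma\|v\|^2\ge\tfrac35\|v\|\|y-p\| .
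\]
If the first trial was accepted, the leftmost inequality gives $\|y-p\|\ge3\rho_0/4$. If not, $\|y-p\|\ge\|d_{2\gamma}\|/2>\rho_0/2$. In both cases \eqref{cut} holds with $\theta_0=1/4$.

\smallskip
\noindent ii) Assume the statement for $j$, and consider $\mathrm{Cut}_{j+1}(c)$ with $c\in D$ and $\|c-x\|\le\rho_m-\rho_{j+1}$. The projection onto a ball centered at $c$ maps $D$ into $D$. Thus $y_k\in D$ and $\|y_k-x\|\le\rho_m-\rho_j$, and the induction hypothesis applies to every inner call. Suppose that none of them stops. Then $\|p_k-c\|\le\rho_{j+1}$ and $\|p_k-x\|\le\rho_m$ for all $k$.

Apply Lemma~\ref{lem:kkm} to $T$ and the pairs $(p_k,u_k)$ given by \eqref{noise}. It yields $z\in D\cap\BB(c,\rho_{j+1})$ with $\ip{u_k}{p_k-z}\ge0$. Since $\|v_k\|>\epsilon/2$ and $\|p_k-z\|\le2M\rho_j$, we obtain
\begin{equation}\label{local}
\ip{e_k}{p_k-z}\ge-\frac{2M\rho_j}{32mM}=-\frac{\rho_j}{16m}.
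\end{equation}
The point $z'=(1-1/M)z+c/M$ belongs to $D\cap\BB(c,\rho_{j+1}-\rho_j)$. Therefore
\[
\|y_{k+1}-z'\|^2\le\|y_k-z'\|^2-2s\ip{e_k}{y_k-z'}+s^2 .
\]
Summing over $k$, we find an index $k$ such that
\[
\ip{e_k}{y_k-z'}\le\frac{\rho_{j+1}^2+Ks^2}{2sK}=\frac{\rho_{j+1}}{\sqrt K}\le\frac{\rho_j}{16m}.
\]
For this index, \eqref{cut} and \eqref{local} give
\[
\frac1M\ip{e_k}{c-p_k}=\ip{e_k}{y_k-p_k}+\Big(1-\frac1M\Big)\ip{e_k}{p_k-z}-\ip{e_k}{y_k-z'}\ge\Big(\theta_j-\frac1{8m}\Big)\rho_j .
\]
Hence the returned pair satisfies \eqref{cut} at level $j+1$.
\end{proof}

\begin{theorem}\label{th:rec}
Suppose that Assumption~\ref{ass} holds, $T$ is pseudo-monotone, and $\kappa_A\ge\kappa_B\ge1$. The recursive algorithm outputs an $\epsilon$-solution after at most
\[
2(89mM)^2\kappa_B^2\ \text{ evaluations of }B\qquad\text{and}\qquad2(89mM)^2(17m)^{2m}\kappa_A^2\ \text{ evaluations of }A .
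\]
\end{theorem}

\begin{proof}
Consider an outer iteration that does not stop. By \eqref{cut} and \eqref{noise}, $\|u-v\|\le\|v\|/32$, so $u\ne0$. Since $\theta_m=1/8$, inequality \eqref{minty} gives
\[
\ip u{x-\bar z}\ge\ip u{x-p}\ge\frac3{32}\rho_m\|v\|\ge\frac{\rho_m}{11}\|u\| .
\]
The update therefore decreases $\|x-\bar z\|^2$ by at least $(\rho_m/11)^2$. Including the last one, there are at most $1+(88mM\kappa_B)^2\le(89mM\kappa_B)^2$ outer iterations. Each evaluates $B$ at most twice, and $A$ at most $2K^m\le2(17m)^{2m}(\kappa_A/\kappa_B)^2$ times.
\end{proof}

We can now collect the results.

\begin{corollary}
For every $\nu\in\,]0,1]$ there are $\kappa_0,c_1,c_2>0$, depending only on $\nu$, such that whenever $\kappa_A\ge\kappa_B\ge\kappa_0$,
\begin{gather*}
c_1\kappa_A^2\le N^{\rm det}(\mathcal M)\le c_2\kappa_A^2,\qquad c_1\kappa_A\kappa_B\le N^{\rm ran}(\mathcal M)\le c_2\kappa_A\kappa_B,\\
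c_1\frac{\kappa_B^2}{\ln^2\kappa_B}\le N^{\rm ran}(\mathcal P)\le N^{\rm det}(\mathcal P)\le c_2\kappa_B^2\ln^2\frac{e\kappa_A}{\kappa_B}.
\end{gather*}
On $\mathcal P$, every dimension-free method needs at least $c_1\kappa_A^2/\ln^2\kappa_A$ evaluations of $A$. As $\kappa_A/\kappa_B\to\infty$, a single deterministic method solves $\mathcal P$ with $\kappa_A^2(\kappa_A/\kappa_B)^{o(1)}$ evaluations of $A$ and $\kappa_B^2(\kappa_A/\kappa_B)^{o(1)}$ evaluations of $B$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{th:det}--\ref{th:pm}. The upper bounds for $\mathcal M$ follow from Theorem~\ref{th:rfbf} with $\alpha=1$ and with $\alpha=\kappa_B/\kappa_A$. In the second case, we interrupt the run before either count exceeds six times the bound on its expectation. By Markov's inequality, this happens with probability at most $1/3$.

For $\mathcal P$, apply Theorem~\ref{th:rec} with $m=\lceil\ln(e\kappa_A/\kappa_B)\rceil$, so that $M\le e$. For the last claim take $m=\lceil\sqrt{\ln(e\kappa_A/\kappa_B)}\rceil$. Then $M\le e^m$, and $(mM)^2(17m)^{2m}=(\kappa_A/\kappa_B)^{o(1)}$.
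\end{proof}

\section{Conclusion}
We have measured what a dimension-free method can gain from separate access to the Lipschitz term in \eqref{prob}. Under the Minty condition, deterministic methods gain only a constant factor over the forward-backward-forward iteration, while randomized methods gain a factor of order exactly $\kappa_A/\kappa_B$. Under pseudo-monotonicity the gain is $(\kappa_A/\kappa_B)^2$, up to logarithms. As for the rates discussed in \cite{CNP}, the exponent $2/\nu$ cannot be lowered for $A$ in either class, and $1+1/\nu$ is the exact randomized exponent for $B$ under the Minty condition.

Two questions remain open. The first is whether $N^{\rm det}(\mathcal P)$ must grow with $\kappa_A/\kappa_B$ at all. The second concerns the dimension of our hard instances, which grows with the budget for $A$. We do not know whether Theorems~\ref{th:det} and~\ref{th:ran} hold in a dimension polynomial in $\kappa_A$ and $\log Q$.

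\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $d=\dim E<n$. Consider the fictitious run in which the $j$-th request, made at a point $x$, is answered by $UP_j\Phi(P_jU^*x)$. This answer involves $U$ only through $UP_j$. Let $k_t\le K-1$ be the number of requests answered before $x_t$ is produced in this run. For each $k$, the vector $x_t\mathbf 1_{\{k_t=k\}}$ is a function of the seed and of $UP_k$.

Condition on the seed and on $UP_k$. If $e\in E$ is a unit vector with $P_ke=0$, then $Ue$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. Summing over an orthonormal basis of $\ker P_k$ gives
\[
\EE\big[\|(\Id-P_k)U^*x_t\|^2\mathbf 1_{\{k_t=k\}}\big]\le\frac{\rho^2d}{n-d}.
\]
By Markov's inequality and a union bound, $\|(\Id-P_{k_t})U^*x_t\|\le\delta$ for every $t$, except with probability at most $qK\rho^2d/(\delta^2(n-d))$. This is at most $1/4$ for large $n$. On the good event, the chain property shows that each fictitious answer is the true one, so the two runs coincide by induction. The conclusion follows from $k_t\le K-1$.
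\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AM} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. In \emph{Conference on Learning Theory}, 2022.
\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{BS} Y.~Benyamini and Y.~Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. \emph{Proc. Amer. Math. Soc.}, 88:439--445, 1983.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{CNP} F.~Chorobura, I.~Necoara, and J.-C. Pesquet. An adaptive forward-backward-forward splitting algorithm for solving pseudo-monotone inclusions. arXiv:2503.01070, 2025.
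\bibitem{DangLan} C.~D. Dang and G.~Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. \emph{Comput. Optim. Appl.}, 60:277--310, 2015.
\bibitem{DH} A.~Daniilidis and N.~Hadjisavvas. Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions. \emph{J. Optim. Theory Appl.}, 102:525--536, 1999.
\bibitem{Emelyanov} R.~Emelyanov, A.~Tikhomirov, A.~Beznosikov, and A.~Gasnikov. Extragradient sliding for composite non-monotone variational inequalities. arXiv:2403.14981, 2024.
\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5:379--416, 1989.
\bibitem{John} R.~John. A note on Minty variational inequalities and generalized monotonicity. In \emph{Generalized Convexity and Generalized Monotonicity}. Springer, 2001.
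\bibitem{KW} T.~Komorowski and J.~Wo\'sko. A remark on the retracting of a ball onto a sphere in an infinite dimensional Hilbert space. \emph{Math. Scand.}, 67:223--226, 1990.
\bibitem{Kovalev} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159:201--235, 2016.
\bibitem{LanOuyang} G.~Lan and Y.~Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.
\bibitem{LS} P.~K. Lin and Y.~Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proc. Amer. Math. Soc.}, 93:633--639, 1985.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
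\bibitem{Nguyen} N.~T. Nguyen and A.~Gasnikov. Sliding methods for H\"older-smooth convex--concave minimax optimization with bilinear coupling. arXiv:2608.03846, 2026.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A new projection method for variational inequality problems. \emph{SIAM J. Control Optim.}, 37:765--776, 1999.
\bibitem{Tseng} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38:431--446, 2000.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{Yashtini} M.~Yashtini. On the global convergence rate of the gradient descent method for functions with H\"older continuous gradients. \emph{Optim. Lett.}, 10:1361--1370, 2016.
\bibitem{Zhang} Y.~Zhang. Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of H\"older continuous operators. arXiv:2606.22392, 2026.
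\end{thebibliography}
\end{document}
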